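# Limits of noise shaping and information filtering in spiking populations with bounded escape rate and synaptic delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear theories of $N$ spiking neurons, the fluctuations of the population activity have power of order $1/N$. We determine how far feedback can improve on this law inside a band $|\omega|\le\Omega$ as $N\to\infty$. We assume that escape rates are bounded independently of $N$ and that neurons interact with a delay of at least $\tau_s$. For a fixed band and a mean rate bounded away from zero, the smallest in-band power is $\exp[-(\pi/16+o(1))(\ln N)^2/(\Omega\tau_s)]$. If the band widens like $\ln N$, the optimum is a power of $N$ with an explicit exponent, which returns to the $1/N$ law at $\Omega\tau_s=(\ln N)/\pi$. The largest coherence-based information rate in a fixed band is $(1+o(1))(\ln N)^2/(32\tau_s)$, whatever the width of the band. The bounds allow arbitrary connectivity and adaptation. They are attained by one population with nonlinear global feedback, for neurons with absolute refractoriness and exponentially decaying adaptation, provided the bound on the escape rate exceeds an explicit constant.

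## I. Introduction

A system built from unreliable elements can gain precision by averaging over many elements, or by measuring its errors and correcting them. Both strategies are available to a neuronal population. Averaging is limited by the number of neurons, and correction by the time a spike needs to reach other cells.

Deger, Schwalger, Naud and Gerstner [1] derived the spectrum and the signal coherence of finite populations of adapting neurons with delayed synapses. In their theory, coupling and adaptation reshape a noise spectrum proportional to $1/N$, and coupled populations can favor the information in a frequency band. Later work gave nonlinear population equations [2] and a central limit theorem [3]. These theories describe a given network. They leave open how quiet, or how informative, the best network of $N$ neurons can be in a band.

Inhibitory feedback can move noise to high frequencies [4], and tightly balanced networks with instantaneous synapses reach a mean-square error of order $1/N^2$ [5]. Delays degrade this mechanism [6,7]. In the noisy rate model of Ref. [6], the optimized error at fixed delay is again of order $1/N$. Outside neuroscience, deterministic sigma-delta modulators achieve exponential in-band accuracy [8]. Bode-type inequalities constrain feedback with delay or limited information [9,10], and related bounds exist for molecular birth processes [11]. To our knowledge, none of these results gives the optimal dependence of in-band noise on population size and delay.

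Here we find that dependence, with its leading constant, for networks with bounded escape rate. In a fixed band, the noise can fall faster than every power of $N$ despite the delay. Its logarithm, however, can decrease no faster than $-(\ln N)^2$, up to a constant that we compute. The same mechanism fixes a total budget of coherence-based information, which a circuit can distribute over the frequencies of a Gaussian signal.

Several ingredients are classical. Our filter truncates a spectral factor, as in Wiener's theory of prediction [12]. The underlying trade-off between in-band accuracy and filter energy goes back to Krein and Nudelman [13]. The circuit combines the error feedback of sigma-delta modulation with an internal model, an idea familiar from the Smith predictor [14]. What we add is a lower bound for nonlinear spiking networks, its sharp evaluation, and a matching construction that remains stable for all time.

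Section II defines the networks, states the bounds and describes the circuit. The proofs are in the appendices.

## II. Results

### A. Networks with noise and delay.

We observe the activity $A(t)=N^{-1}\sum_{i=1}^N s_i(t)$ of $N$ spike trains, which may belong to a larger circuit. Let $\mathcal F_t$ be the history of the whole circuit up to time $t\ge0$, together with the entire time course of all external inputs. We call the network *admissible* if:

1. Each $s_i$ has an escape rate (conditional intensity with respect to $\mathcal F_t$) satisfying $\rho_i(t)\le\rho_{\max}$.
2. Given $\mathcal F_t$, the $N$ spike trains on $(t,t+\tau_s]$ are independent.

The second condition holds if the neurons have independent escape noise and all synapses onto them have delay at least $\tau_s$. A neuron may react to its own spikes immediately. Heterogeneity, plasticity, dendritic nonlinearities and any number of hidden neurons are allowed. The first condition excludes deterministic pacemakers, which can have no in-band noise at all.

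Let $A_0$ be the mean activity and $\mu_A$ the spectral measure of $A-A_0$, with absolutely continuous part $\tilde C_A\,d\omega/2\pi$. These are long-time averages (Appendix A), so stationarity is not required. The in-band power is

$$P=\mu_A([-\Omega,\Omega]).\tag{1}$$

A *signal* $I$ is a centered stationary input with bounded spectral density $\tilde C_I$. As in Ref. [1], we use the coherence $\Gamma=|\tilde C_{AI}|^2/(\tilde C_A\tilde C_I)$, set to zero where the denominator vanishes, and the rate

$$R=-\int_0^\Omega\ln[1-\Gamma(\omega)]\,\frac{d\omega}{2\pi}.\tag{2}$$

For Gaussian signals, $R$ is the usual linear-decoding lower bound on the mutual information rate, restricted to the band. We write $\mu_{\rm res}$ for the part of $\mu_A$ that remains after optimal linear regression on $I$. Its density is $\tilde C_{\rm res}=(1-\Gamma)\tilde C_A$.

Our examples use the neurons of Ref. [1],

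$$\rho_i(t)=\exp[h(t)-(\eta*s_i)(t)],\tag{3}$$

with the baseline rate absorbed into $h$. We take $\eta=+\infty$ on $(0,\tau_{\rm abs})$, where $\tau_{\rm abs}>0$, and $|\eta(t)|\le\eta_0e^{-t/\tau_a}$ afterwards. Outside the refractory period,
$$|\eta*s_i|\le\vartheta_{\max}:=\eta_0\sum_{k\ge1}e^{-k\tau_{\rm abs}/\tau_a}.$$
For a target rate $r>0$ we require

$$r\tau_{\rm abs}<1,\qquad \rho_{\max}>\frac{r\,e^{2\vartheta_{\max}}}{1-r\tau_{\rm abs}}.\tag{4}$$

Such neurons exist whenever $\rho_{\max}>r$. By *global feedback* we mean a common input $h(t)$ that is a function, possibly nonlinear, of $A$ and $I$ up to time $t-\tau_s$.

Throughout, $\Lambda=\ln N$. Constants $c,C,\dots$ and $O(\cdot)$ terms depend only on parameters that are held fixed. Wherever $\tau_s$ is not displayed, it is the unit of time.

### B. The price of prediction.

We describe a desired attenuation $e^{-\ell(\omega)}$ by a *profile* $\ell$: an even, bounded, nonnegative, upper semicontinuous function that vanishes outside $[-\Omega,\Omega]$. Set

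$$\psi(z)=\int\frac{\ell(\omega)}{z-i\omega}\frac{d\omega}{2\pi},\qquad a=\int\ell(\omega)\frac{d\omega}{2\pi}.\tag{5}$$

For $\gamma>0$, the function $\ell_\gamma(\omega)=2\operatorname{Re}\psi(\gamma+i\omega)$ is $\ell$ smoothed by a normalized Lorentzian of width $\gamma$. Let $g$ be the causal kernel with Laplace transform $e^\psi-1$.

For every admissible network, every profile and every $N$, we show in Appendix A that

$$\frac{c_0A_0}{N}\int_0^1g(t)^2dt\ \le\ 4\int_{[-\Omega,\Omega]}e^{\ell}\,d\mu_{\rm res}+16(1+a+\Omega)^2V.\tag{6}$$

Here $c_0=e^{-\rho_{\max}}/(2+2\rho_{\max}e^{\rho_{\max}})$, and the broadband noise $V$ obeys

$$V:=\int\frac{d\mu_{\rm res}}{1+\omega^2}\le\int\frac{d\mu_A}{1+\omega^2}\le(2\rho_{\max}+1)A_0.\tag{7}$$

The left side of Eq. (6) is noise produced during the last delay, to which no other neuron has yet responded. For the profiles we need, its size is governed by the exponent

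$$\mathcal E[\ell]=2\inf_{\sigma>0}\,[\sigma+M(\sigma)],\qquad M(\sigma)=\sup_\omega\operatorname{Re}\psi(\sigma+i\omega).\tag{8}$$

Informally, cancelling in-band noise requires predicting it one delay ahead, and the predictor amplifies noise power by $e^{\mathcal E}$. The amplified noise fits into the available range of firing rates until $\mathcal E$ reaches $\ln N$.

### C. Fluctuations in a frequency band.

Define $\alpha(x)=1$ for $x\ge1/\pi$. For $0<x<1/\pi$, define it parametrically by

$$x=\frac{\sin^2(\varphi/2)}{\varphi+\sin\varphi},\qquad \alpha=\frac{\pi}{\varphi+\sin\varphi},\qquad 0<\varphi<\pi.\tag{9}$$

**Theorem 1.** *Fix positive $\tau_s,\rho_{\max},r,\Omega_0,k_0$. Let $\Omega_0\le\Omega\le\Lambda^{k_0}/\tau_s$ and $x=\Omega\tau_s/\Lambda$. For all large $N$, with $\varepsilon_N=C\ln\Lambda/\Lambda$:*

*(a) Every admissible network with $A_0\ge r/2$ has $P\ge r^2N^{-\alpha(x)(1+\varepsilon_N)}$.*

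*(b) For any fixed neuron model (3) satisfying Eq. (4), some global feedback gives an admissible network with $A_0=r+O(1/\Lambda)$ and $P\le r^2N^{-\alpha(x)(1-\varepsilon_N)}$.*

Thus the exponent of the $1/N$ law can be improved precisely when $x<1/\pi$. The optimal exponent exceeds $2$ when $x$ is below about $0.10$. As $x\to0$, $\alpha(x)=\pi/(16x)+O(x)$. For a fixed band and $\rho_{\max}>r$, the infimum over the networks in (a) therefore satisfies

$$\ln\frac{r^2}{P_{\min}}=\frac{\pi(\ln N)^2}{16\,\Omega\tau_s}+O(\ln N\ln\ln N).\tag{10}$$

### D. Information filters.

**Theorem 2.** *Fix $\tau_s$, $\rho_{\max}$ and $\Omega$.*

*(a) For $N\ge3$, every admissible network and every signal satisfy*

$$R\le\frac{(\ln N+4\ln\ln N+C)^2}{32\,\tau_s}.\tag{11}$$

*(b) Fix a neuron model (3) satisfying Eq. (4), and a Gaussian signal whose spectral density is bounded away from zero on the band. Let $b\ge0$ be an even Lipschitz function that vanishes outside the band and has $\int_0^\Omega b\,d\omega/2\pi=1/(32\tau_s)$. For large $N$, some global feedback gives an admissible network with*

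$$\int_0^\Omega\left|\frac{-\ln[1-\Gamma(\omega)]}{(\ln N)^2}-b(\omega)\right|d\omega=O\!\left(\frac{\ln\ln N}{\ln N}\right).\tag{12}$$

To leading order, the optimal rate depends only on population size and delay. It is independent of the bandwidth, the firing rate and the adaptation kernel. All of it can be placed in any fixed pass band, however narrow, or divided among several.

We prove Eq. (11) in a stronger form. Let $\nu=NV/A_0$ measure the broadband noise on the scale of Poisson firing. Then

$$R\le\frac{\Omega}{2\pi}\ln\frac N\nu+\frac1{32}\big[\ln(3+\nu)+4\ln\ln(3+\nu)+C\big]^2.\tag{13}$$

In the asynchronous regime of Ref. [1], $\nu$ stays bounded, so $R\le(\Omega/2\pi)\ln N+O(1)$. Reaching the optimum requires $\nu=N^{1-o(1)}$, that is, nearly macroscopic broadband fluctuations.

### E. A circuit that attains the bounds.

The circuit maintains a commanded rate $u$ and measures the error $\xi=A-u$. It requests the rate

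$$v=r+\zeta+F*\xi,\tag{14}$$

where $\zeta$ is a filtered copy of the signal and $F$ vanishes throughout the delay. It sets $u=v$ unless the request is too large or varies too quickly, in which case it sets $u=r$. An internal model converts the command into the input $h$. By construction,

$$n:=A-r-\zeta=(\delta+F)*\xi+(u-v),\tag{15}$$

where $\delta$ is the Dirac kernel. This identity involves no linearization. The filter $1+\tilde F$ acts on every source of error, including adaptation and inaccuracies of the internal model.

**Proposition.** *Fix a neuron model (3) satisfying Eq. (4), constants $k_0,C_0$, and either a Gaussian signal or no signal. There is a constant $C_1$ such that the following holds for large $N$. Suppose that $\Omega\le2\Lambda^{k_0}$ and that the profile satisfies $\ell\le C_0\Lambda^2$ and $\mathcal E[\ell]\le\Lambda-C_1\ln\Lambda$. Then the circuit of Appendix C is admissible, has $A_0=r+O(1/\Lambda)$, and the spectral measure of $n$ satisfies*

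$$\int_{[-\Omega,\Omega]}e^{\ell_\gamma}\,d\mu_n\le1,\qquad\gamma=\Lambda^{-2}.\tag{16}$$

Ref. [1] found that coupling cancels from the coherence of a single population when the input filter is held fixed. This is consistent with Theorem 2. In Eq. (15) the signal bypasses the factor $1+\tilde F$, which in a linear loop amounts to amplifying the input by $1/(1+\tilde F)$. The feedback keeps this amplified input from driving the rate out of range.

## III. Conclusions

For bounded escape rates, population size and synaptic delay set a sharp limit on noise shaping. In a fixed band, the in-band power $1/N$ of Ref. [1] can be improved to $\exp[-\Theta(\ln^2N)]$, and the information rate from order $\ln N$ to $(\ln N)^2/(32\tau_s)$. No connectivity, adaptation or additional population improves the leading constants.

The results concern band-limited, linear readouts. They do not bound the Shannon information available to a nonlinear decoder. A fixed readout that gives weight to the most recent delay interval still has variance at least of order $1/N$, by Eq. (A2). The corrections to our asymptotic formulas need not be small for a few hundred neurons, and the optimal circuit requires precise computation. How closely biological synapses can approach these limits remains open.

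## Appendix A: Derivation of Eqs. (6) and (7)

**Spectra.** Write $\tilde f(\omega)=\int f(t)e^{-i\omega t}dt$. Every process $X$ used below satisfies
$$\sup_t\mathbb E|(f*X)(t)|^2\le C_X(\|f\|_1+\|f\|_2)^2.$$
By a diagonal argument, every sequence of times tending to infinity has a subsequence $T_j$ along which the averages
$$\langle\cdot\rangle=\lim_jT_j^{-1}\int_0^{T_j}\mathbb E[\cdot]\,dt$$
of all first and second moments of the filtered processes exist, for $f\in L^1\cap L^2$. The limits are translation invariant. The Bochner–Schwartz theorem then gives a positive semidefinite matrix of measures with
$$\langle(f*X)\overline{(k*Y)}\rangle=\int\tilde f\,\overline{\tilde k}\,d\mu_{XY}.$$
Our statements hold along every such sequence. For stationary networks these are the ordinary spectra.

Put $H=d\mu_{AI}/d\mu_I$ and $\mu_{\rm res}=\mu_A-|H|^2\mu_I$. Without a signal, $\mu_{\rm res}=\mu_A$. Completing the square, and using that the transforms $\tilde k$ are dense in $L^2(\mu_I)$, gives

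$$\int|\tilde f|^2d\mu_{\rm res}=\inf_k\big\langle|f*(A-A_0)-k*I|^2\big\rangle.\tag{A1}$$

**Noise produced during one delay.** Consider one neuron in a window of length $1$, conditioned on the history at the start of the window. Its hazard given its own spikes is at most $\rho=\rho_{\max}$. The density $p(t_1,\dots,t_j)$ of its ordered spike times is the product of the hazards at the spikes, times the exponential of minus the integrated hazard [15]. Hence
$$p(t_1,\dots,t_j)\le\rho e^{\rho}\,p(t_1,\dots,t_{j-1}).$$

For real $f\in L^2$, let $X=\sum_lf(t_l)$, and let $X'$ be the same sum without the last spike. Integrating the last inequality gives
$$\mathbb E[(X'-\mathbb EX)^2;\,j\ge1]\le\rho e^\rho\operatorname{Var}X.$$
Since $f(t_{\rm last})=X-X'$,
$$\mathbb E[f(t_{\rm last})^2;\,j\ge1]\le(2+2\rho e^\rho)\operatorname{Var}X.$$
Every spike is the last one with conditional probability at least $e^{-\rho}$. Therefore $\operatorname{Var}X\ge c_0\,\mathbb E\sum_lf(t_l)^2$.

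Now let $f\in L^1\cap L^2$ be real and causal. At time $t\ge1$, the mean square in Eq. (A1) is at least $\mathbb E\operatorname{Var}[(f*A)(t)\mid\mathcal F_{t-1}]$, because the signal and the earlier spikes are $\mathcal F_{t-1}$-measurable. The conditional variances of the $N$ neurons add by admissibility. Averaging over $t$ yields

$$\int|\tilde f|^2d\mu_{\rm res}\ge\frac{c_0A_0}{N}\int_0^1f(t)^2dt.\tag{A2}$$

**Broadband noise.** Take $f(t)=e^{-t}$ for $t>0$. The activity is the mean hazard $\bar\rho\le\rho_{\max}$ plus martingale noise, so
$$\mathbb E(f*A)^2\le2\rho_{\max}\,\mathbb E(f*\bar\rho)+2N^{-1}\,\mathbb E(f^2*\bar\rho).$$
The time average gives Eq. (7). Together with Eq. (A2), this shows that $c\le\nu\le CN$ when $A_0>0$.

**The test kernel.** For $t\ge0$,
$$g(t)=\frac1{2\pi i}\oint e^{zt+\psi(z)}dz,$$
where the contour encloses $[-i\Omega,i\Omega]$. Define $\check g$ in the same way with $-\psi$. Both kernels are real because $\ell$ is even.

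For $\sigma>0$, integrate along the boundary of $\{|z|\le Z,\ \operatorname{Re}z\le\sigma\}$, where $Z=1+a+\Omega+\sigma$. On the arc $|\psi|\le1$, and on the vertical segment $0\le\operatorname{Re}\psi\le M(\sigma)$. For all $j\ge0$ this gives

$$|g^{(j)}(t)|\le eZ^{j+1}e^{\sigma t+M(\sigma)},\qquad|\check g^{(j)}(t)|\le e(1+a+\Omega)^{j+1},\tag{A3}$$

where we let $\sigma\to0$ in the second bound.

For every $\gamma>0$ we can therefore apply Eq. (A2) to $f(t)=e^{-\gamma t}g(t)$. Its transform $\tilde f=e^{\psi(\gamma+i\omega)}-1$ obeys $|\tilde f|^2\le4e^{\ell_\gamma}$. Upper semicontinuity gives $\limsup_{\gamma\to0}\ell_\gamma\le\ell$ at every frequency.

For $|\omega|\ge2(a+\Omega)$ we have $|\psi|\le2a/|\omega|\le1$, and so $|\tilde f|\le4a/|\omega|$. Hence $(1+\omega^2)|\tilde f|^2$ is bounded uniformly in $\gamma$, and outside the band its upper limit is at most $16(1+a+\Omega)^2$. Letting $\gamma\to0$ in Eq. (A2), the reverse Fatou lemma proves Eq. (6). ∎

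## Appendix B: Derivation of Theorems 1(a) and 2(a)

**Flat profiles.** Let $\ell=L$ on $[-\Omega,\Omega]$. Then
$$a=L\Omega/\pi,\qquad\psi(z)=(L/\pi)\arctan(\Omega/z),\qquad M(\sigma)=\psi(\sigma).$$
Set $q(t)=a/t-\Omega^2$. Since $\psi'(z)=-a/(z^2+\Omega^2)$, the minimum of $\sigma t+\psi(\sigma)$ over $\sigma\ge0$ is attained at $\sigma=\sqrt{q(t)_+}$. The derivative of this minimum with respect to $t$ equals the minimizer, and the minimum vanishes as $t\to0$. Thus Eq. (8) becomes

$$\mathcal E(L,\Omega)=2\int_0^1\sqrt{q(t)_+}\,dt.\tag{B1}$$

For $\lambda\ge1$ we have

$$\mathcal E(\lambda L,\Omega)\ge\sqrt\lambda\,\mathcal E(L,\Omega),\qquad\mathcal E(L,\lambda\Omega)\le\lambda\,\mathcal E(L,\Omega).\tag{B2}$$

The first inequality follows from Eq. (B1), and the second from rescaling $\sigma$ in Eq. (8).

If $L\le\pi\Omega$, the minimizer at $t=1$ is $\sigma=0$, and $\mathcal E=L$. Otherwise write it as $\sigma=\Omega\cot(\varphi/2)$. Then
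$$L=\frac{\pi\Omega}{\sin^2(\varphi/2)},\qquad\mathcal E=\frac L\pi(\varphi+\sin\varphi).$$
The unique solution of $\mathcal E(L_*,\Omega)=\Lambda$ is therefore $L_*=\alpha(x)\Lambda$. Since $\mathcal E\le L$, Eq. (B2) gives
$$\Lambda\le L_*\le\max\{\Lambda,\Lambda^2/(\pi\Omega)\}.$$

We next bound $g$ from below. The function $y(t)=tg(t)$ has Laplace transform $-(e^\psi)'=ae^\psi/(z^2+\Omega^2)$. Hence it solves the Coulomb wave equation
$$y''=qy,\qquad y(0)=0,\quad y'(0)=a.$$
Let $t_*=\min(1,a/\Omega^2)$. On $(0,t_*]$ we have $q\ge0$, so $y$ is convex and $y\ge at$. Moreover, $y'^2-qy^2$ starts at $a^2$ and has derivative $-q'y^2\ge0$. Thus $y'/y\ge\sqrt q$.

Put $t_0=\min(1/a,t_*/2)$. Because $q$ decreases, the integral of $\sqrt q$ over any subinterval of length $t_0$ is at most $2\sqrt{at_0}\le2$. Integrating $y'/y$ from $t_0$ gives $g\ge y\ge at_0e^{\mathcal E/2-4}$ on $[t_*-t_0,t_*]$. Therefore

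$$\int_0^1g^2dt\ge a^2t_0^3\,e^{\mathcal E(L,\Omega)-8}.\tag{B3}$$

**Proof of Theorem 1(a).** Let $L=\min\{\ln(r^2/P),2L_*\}$. If $L\le L_*$ there is nothing to prove. Otherwise $a$, $1/a$ and $1/t_0$ are bounded by fixed powers of $\Lambda$. Since $e^LP\le r^2$ and $\mu_{\rm res}\le\mu_A$, Eqs. (6), (7) and (B3) give
$$\mathcal E(L,\Omega)\le\Lambda+O(\ln\Lambda).$$
By Eq. (B2), the left side is at least $\Lambda\sqrt{L/L_*}$. Hence $L\le L_*(1+\varepsilon_N)<2L_*$, which is the claim. ∎

**Arbitrary profiles in a fixed band.** For $t\in[1/2,1]$ and large $a$, compute $g(t)$ on the circle $|z|=\sqrt{a/t}$. Evenness of $\ell$ gives
$$|\psi(z)-a/z|\le\frac{a\Omega^2}{|z|(|z|^2-\Omega^2)}=O(a^{-1/2}),$$
uniformly over profiles. The quantity $zt+a/z$ is real on this circle. In terms of modified Bessel functions,
$$g(t)=\sqrt{a/t}\,\Big[\mathrm I_1(2\sqrt{at})+O(a^{-1/2})\,\mathrm I_0(2\sqrt{at})\Big]\ge c\,a^{1/4}e^{2\sqrt{at}},$$
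where we used $\mathrm I_0(y)\sim\mathrm I_1(y)\sim e^y/\sqrt{2\pi y}$. Integrating over $[1-a^{-1/2},1]$ shows that

$$\int_0^1g^2dt\ge c\,e^{4\sqrt a}\qquad\text{for }a\ge a_0(\Omega).\tag{B4}$$

**Proof of Theorem 2(a).** If $A_0=0$, then $R=0$ by Eq. (7). Otherwise write
$$-\ln(1-\Gamma)=\ln(\tilde C_A/A_0)+\ln(N/\nu)+\ln(V/\tilde C_{\rm res}),$$
wherever $\tilde C_A>0$. The integral of the first term over the band is bounded above by a constant, by $\ln y\le y$ and Eq. (7).

To bound the last term, fix $L<\infty$ and consider the function $\min\{L,\ln_+(V/\tilde C_{\rm res})\}$ on $(-\Omega,\Omega)$. Set it to zero elsewhere, and also on a symmetric Lebesgue-null set that carries the singular part of $\mu_{\rm res}$. The integral of its exponential against $\mu_{\rm res}$ over the band is at most
$$\mu_{\rm res}([-\Omega,\Omega])+V\Omega/\pi\le CV.$$

Approximate this function in $L^1(d\omega+\mu_{\rm res})$ by continuous profiles with values in $[0,L]$. For all sufficiently close approximants, Eqs. (6) and (B4) imply that either $a<a_0$ or $e^{4\sqrt a}\le C\nu(1+a)^2$. In both cases
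$$4\sqrt a\le\ln(3+\nu)+4\ln\ln(3+\nu)+C.$$

Pass to the limit in the approximation, and then let $L\to\infty$. The quantity $a/2$ tends to $\int_0^\Omega\ln_+(V/\tilde C_{\rm res})\,d\omega/2\pi$. This integral is therefore finite, so $\tilde C_A\ge\tilde C_{\rm res}>0$ almost everywhere in the band, and Eq. (13) follows. Finally, $c\le\nu\le CN$ gives Eq. (11) after enlarging $C$. ∎

## Appendix C: Construction of the circuit and derivation of Eq. (16)

Choose $0<d<r/2$ such that Eq. (4) still holds with $r+d$ in place of $r$. All neurons start at time $0$ without past spikes. Each is generated by thinning its own Poisson random measure, as in Ref. [16]. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm. We set
$$\beta=\Lambda^{-1},\qquad\gamma=\Lambda^{-2},\qquad m=\lceil\Lambda\rceil,\qquad p=\Lambda^3.$$

**1. The filter.** Choose a nonincreasing cutoff $\chi\in C^{m+2}$ that equals $1$ up to $1+\beta$ and $0$ from $1+2\beta$ on, with $|\chi^{(j)}|\le(C_\chi\Lambda^2)^j$ for $j\le m+2$. A step convolved with $m+3$ normalized boxes of width $\beta/(m+3)$ has these properties.

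Let $g_\gamma=e^{-\gamma t}g$ and $\check g_\gamma=e^{-\gamma t}\check g$, so that $(\delta+\check g_\gamma)*(\delta+g_\gamma)=\delta$. Define $F$ by
$$\delta+F=(\delta+\check g_\gamma)*(\delta+\chi g_\gamma).$$
Equivalently,
$$F=-(\delta+\check g_\gamma)*[(1-\chi)g_\gamma].$$
The second form shows that $F\in C^{m+2}$ and that $F(t)=0$ for $t\le1+\beta$.

Write $\mathcal E=\mathcal E[\ell]$, and pick $\sigma$ with $\sigma+M(\sigma)\le\mathcal E/2+1$. Then $\sigma\le\Lambda$, so $\sigma\beta\le1$. Let $K=\lceil2+a+\Omega+\Lambda+C_\chi\Lambda^2\rceil$. It is bounded by a power of $\Lambda$ that does not depend on $C_1$. Equation (A3) gives

$$|F^{(j)}(t)|\le CK^{j+2}e^{\mathcal E/2-\gamma t}\quad(j\le m+1),\qquad|1+\tilde F|^2\le CK^2e^{\mathcal E-\ell_\gamma}.\tag{C1}$$

For $t\le1+2\beta$, the first bound follows from the second form of $F$ and Leibniz's rule. For larger $t$, use $F=\check g_\gamma+\check g_\gamma*(\chi g_\gamma)$ and differentiate $\check g_\gamma$. The bound on $1+\tilde F$ holds because $\delta+\check g_\gamma$ has squared gain $e^{-\ell_\gamma}$ and $\int|\chi g_\gamma|\le CKe^{\mathcal E/2}$.

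**2. The command.** Let $\zeta=-N^{-1}\chi'*I$, or $\zeta=0$ if there is no signal. Define $v$ by Eq. (14), with $\xi=0$ at negative times. Divide time into blocks of length $1/K\le\beta$. A block is *accepted* if
$$|(v-r)^{(j)}|\le dK^j\quad\text{throughout the block, for all }0\le j\le m.$$
Set $u=v$ on accepted blocks and $u=r$ on the others.

We round $u$ to a command $w$ from a finite dictionary. On a block starting at $t_b$, the dictionary $\mathcal U$ consists of the functions
$$r+\sum_{j<m}c_j\frac{[K(t-t_b)]^j}{j!},\qquad c_j\in[-d,d]\cap\tfrac1{6N}\mathbb Z,$$
clipped to $[r-d,r+d]$. Rounding the scaled Taylor coefficients of $u-r$ toward zero gives $w\in\mathcal U$ with
$$|w-u|\le\frac d{m!}+\frac e{6N}\le\frac1N,\qquad\text{while}\quad\ln|\mathcal U|=O(\Lambda^2).$$

Both $F$ and $\chi'$ vanish before $1+\beta$. By induction over blocks, $v$, $u$ and $w$ on the whole block are determined by $A$ and $I$ up to time $t_b-1$.

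**3. The internal model.** For a deterministic gain $G=e^h$, let $Q_G(t)=\mathbb E\,e^{-(\eta*s)(t)}$ for one model neuron driven by $G$. Coupling two such neurons until their first differing spike gives
$$|Q_G(t)-Q_{G'}(t)|\le e^{2\vartheta_{\max}}\int_0^t|G-G'|.$$
Put $Q_0=e^{-\vartheta_{\max}}[1-(r+d)\tau_{\rm abs}]$. For every command path $w$, Picard iteration yields a unique causal solution of
$$G=w/\max(Q_G,Q_0).$$

The model neuron fires at rate $GQ_G\le r+d$. It is therefore refractory with probability at most $(r+d)\tau_{\rm abs}$, so $Q_G\ge Q_0$. Its mean rate is thus exactly $w$.

We apply $h=\ln G$ to all $N$ neurons. Their hazards are at most $(r+d)e^{\vartheta_{\max}}/Q_0\le\rho_{\max}$. By step 2, the gain on $(t,t+1]$ is known at time $t$. The network is therefore admissible.

**4. Loss of memory.** Drive two neurons with the same deterministic gain from step 3 and the same Poisson measure after a time $t_0$. Their earlier histories are arbitrary, subject to refractoriness. Call a spike of only one of them a *disagreement*.

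Let $S$ be the later of $t_0$ and the last disagreement before $t$. The two hazards then differ by at most $Ce^{-(t-S)/\tau_a}$. For $t-S\le\tau_{\rm abs}$ this follows from the bound $\rho_{\max}$. For larger $t-S$, the refractory states agree, and the thresholds differ only through spikes up to $S$.

Given the past, each waiting time for a disagreement is thus infinite with probability at least some $p_0>0$. It is finite and longer than $y$ with probability at most $Ce^{-y/\tau_a}$. A disagreement after $t_0+T$ requires at least $j$ disagreements, or a finite waiting time longer than $T/j$ among the first $j$. For $T=\lceil\Lambda^3\rceil$ and $j=\lceil\sqrt T\rceil$, its probability is at most

$$(1-p_0)^j+Cj\,e^{-T/(j\tau_a)}\le N^{-2}.\tag{C2}$$

**5. The tracking error.** Fix an integer $l\ge0$ and a deterministic function $f$ with $|f|\le1$. Condition on $\mathcal F_{t_0}$, where $t_0=\max(0,l-T)$. The command has at most $|\mathcal U|^{K(T+1)}$ continuations on $[t_0,l+1)$.

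For each fixed continuation, run the neurons with their own Poisson measures and the corresponding gain. They are then independent, and the variables $\int_l^{l+1}fs_i$ are bounded by $1+1/\tau_{\rm abs}$. Comparing each neuron with the model neuron by Eq. (C2), their means differ from $\int_l^{l+1}fw$ by at most $CN^{-2}$. If $t_0=0$, the difference is zero. Hoeffding's inequality [17] bounds the probability that their average deviates from its mean by more than $y$ by $2e^{-cNy^2}$.

The actual trajectory coincides with one of these runs, so
$$\Pr\left(\Big|\int_l^{l+1}f\,(A-w)\Big|>CN^{-2}+y\right)\le2|\mathcal U|^{K(T+1)}e^{-cNy^2}.$$
This union bound accounts for the dependence of the command on past noise. Integrating the tail and using $|w-u|\le1/N$, we obtain

$$\Big\|\int_l^{l+1}f\,\xi\Big\|_p\le\theta:=C\sqrt{K\Lambda^5/N},\tag{C3}$$

uniformly in $l$, whether or not blocks are rejected.

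**6. Rejections are rare.** Split $F^{(j)}*\xi$ into unit intervals and apply Eqs. (C1) and (C3). For $\zeta$, use the Gaussian moment bound. For $j\le m+1$ and all $t\ge0$,
$$\|(v-r)^{(j)}(t)\|_p\le CK^j\Big(\theta\gamma^{-1}K^2e^{\mathcal E/2}+K\sqrt p/N\Big)\le K^j/\Lambda.$$
The last inequality holds for large $C_1$, because $e^{\mathcal E/2}\le\sqrt N\,\Lambda^{-C_1/2}$.

The supremum of a function's modulus on a block is at most its initial modulus plus the integral of the modulus of its derivative. For $j\le m$, the supremum of $|(v-r)^{(j)}|$ therefore has $L^p$ norm at most $2K^j/\Lambda$. By Markov's inequality, a block is rejected with probability at most
$$(m+1)\big(2/(d\Lambda)\big)^p\le e^{-\Lambda^3}.$$
The Cauchy–Schwarz inequality then gives $\mathbb E(u-v)^2\le e^{-\Lambda^3/2}$ at every time. Since $|u-r|\le|v-r|$, Eq. (C3) also gives $A_0=r+O(1/\Lambda)$.

**7. The spectrum.** By Eq. (15),
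$$\mu_n\le2|1+\tilde F|^2\mu_\xi+2\mu_{u-v},$$
where these measures include the means of the processes. Applying Eq. (C3) to the kernel $e^{-t}$, interval by interval, gives $\int(1+\omega^2)^{-1}d\mu_\xi\le C\theta^2$. With Eq. (C1),
$$\int_{[-\Omega,\Omega]}e^{\ell_\gamma}d\mu_n\le CK^2(1+\Omega^2)\theta^2e^{\mathcal E}+2e^{C_0\Lambda^2-\Lambda^3/2}\le1$$
for large $C_1$ and $N$. This proves the Proposition. ∎

## Appendix D: Derivation of Theorems 1(b) and 2(b)

Let $\varepsilon=C_2\ln\Lambda/\Lambda$, with $C_2$ large compared with $C_1$.

**Proof of Theorem 1(b).** Use no signal, and take the flat profile of height $L=(1-\varepsilon)L_*$ on the slightly wider band $|\omega|\le(1+1/\Lambda)\Omega$. We have $L=O(\Lambda^2)$, and Eq. (B2) gives
$$\mathcal E\le(1+1/\Lambda)\sqrt{1-\varepsilon}\,\Lambda\le\Lambda-C_1\ln\Lambda.$$
The Proposition therefore applies.

A Lorentzian of width $\gamma$ has mass at most $2\gamma\Lambda/(\pi\Omega)=O(1/\Lambda)$ farther than $\Omega/\Lambda$ from its center. Hence $\ell_\gamma\ge L(1-O(1/\Lambda))$ on $[-\Omega,\Omega]$. Since $\mu_A\le\mu_n$, Eq. (16) gives $P\le\exp[-L(1-O(1/\Lambda))]$, as claimed. ∎

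**Proof of Theorem 2(b).** Take $\ell=(1-\varepsilon)\Lambda^2b$, so that $a=(1-\varepsilon)\Lambda^2/16$. Since $M(\sigma)\le a/\sigma$,
$$\mathcal E\le4\sqrt a=\sqrt{1-\varepsilon}\,\Lambda,$$
and the Proposition applies. Because $b$ is bounded and Lipschitz,
$$|\ell_\gamma-\ell|\le C\Lambda^2\gamma\ln(1/\gamma)=O(\ln\Lambda).$$

The kernel $-\chi'$ is a probability density on an interval of length $\beta\to0$. Its gain on the band is at least $1/2$ for large $N$. On the band, therefore, $\tilde C_\zeta\ge cN^{-2}$, and $A$ has the same coherence with $\zeta$ as with $I$.

The smallest error spectrum of a linear estimate of $\zeta$ from $A$ is $(1-\Gamma)\tilde C_\zeta$. The estimate $A-r$ has error $n$. Hence
$$1-\Gamma\le\tilde C_n/\tilde C_\zeta\le CN^2\tilde C_n.$$

Put $X=-\ln(1-\Gamma)$. Equation (16) now gives $\int_0^\Omega e^{\ell-X}d\omega\le N^3$ for large $N$. By Jensen's inequality,
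$$\int_0^\Omega(\ell-X)_+\,d\omega\le\int_0^\Omega\ln(1+e^{\ell-X})\,d\omega=O(\Lambda).$$
Theorem 2(a) gives $\int_0^\Omega(X-\ell)\,d\omega\le O(\Lambda\ln\Lambda)$. Since $|X-\ell|=(X-\ell)+2(\ell-X)_+$, it follows that
$$\int_0^\Omega|X-\Lambda^2b|\,d\omega=O(\Lambda\ln\Lambda),$$
which is Eq. (12). ∎

## References

[1] M. Deger, T. Schwalger, R. Naud, and W. Gerstner, Phys. Rev. E **90**, 062704 (2014).

[2] T. Schwalger, M. Deger, and W. Gerstner, PLoS Comput. Biol. **13**, e1005507 (2017).

[3] J. Chevallier, *Fluctuations for mean-field interacting age-dependent Hawkes processes*, arXiv:1611.02008.

[4] D. J. Mar, C. C. Chow, W. Gerstner, R. W. Adams, and J. J. Collins, Proc. Natl. Acad. Sci. USA **96**, 10450 (1999).

[5] M. Boerlin, C. K. Machens, and S. Denève, PLoS Comput. Biol. **9**, e1003258 (2013).

[6] J. Kadmon, J. Timcheck, and S. Ganguli, *Predictive coding in balanced neural networks with noise, chaos and delays*, arXiv:2006.14178.

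[7] J. Timcheck, J. Kadmon, K. Boahen, and S. Ganguli, PLoS Comput. Biol. **18**, e1010593 (2022).

[8] C. S. Güntürk, Commun. Pure Appl. Math. **56**, 1608 (2003).

[9] J. S. Freudenberg and D. P. Looze, IEEE Trans. Autom. Control **32**, 99 (1987).

[10] N. C. Martins, M. A. Dahleh, and J. C. Doyle, IEEE Trans. Autom. Control **52**, 56 (2007).

[11] I. Lestas, G. Vinnicombe, and J. Paulsson, Nature **467**, 174 (2010).

[12] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series* (Wiley, 1949).

[13] M. G. Krein and P. Ya. Nudelman, Probl. Peredachi Inf. **11**(2), 37 (1975).

[14] O. J. M. Smith, Chem. Eng. Prog. **53**, 217 (1957).

[15] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed. (Springer, 2003), Sec. 7.2.

[16] P. Brémaud and L. Massoulié, Ann. Probab. **24**, 1563 (1996).

[17] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).
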